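# Rate-optimal estimation of elliptical copula Markov chains without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of high-dimensional copula time series assumes that the latent process is Gaussian or mixes quickly. This paper asks whether either assumption is needed. We consider every stationary Markov chain in dimension $d\ge2$ whose consecutive pairs are elliptical. Such a chain can mix arbitrarily slowly and need not be ergodic. Nevertheless, every bounded function of two consecutive directions obeys Hoeffding's inequality, with a constant that depends on neither the dimension nor the elliptical generator. We further show that the sign estimator of Han, Xu and Liu recovers a rank-$r$ transition matrix at the minimax rate $\sqrt{rd/T}$ once $T\gtrsim d$, uniformly over all generators. The key step shows that the slow component of the chain is slow only when it has correspondingly little influence on the directions.

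**Keywords:** high-dimensional time series; elliptical copula; transition matrix estimation; Hoeffding's inequality; forward-backward martingales.

## 1 Introduction

Copula Markov chains separate the dependence of a multivariate time series from its marginal distributions. Elliptical copulas are a common choice. They keep the transition matrix of a vector autoregression (VAR), while allowing joint extremes and persistent volatility (Rémillard et al., 2012).

Han, Xu and Liu, hereafter HXL, proposed estimating a low-rank transition matrix from the signs of the observations. They obtained the optimal Frobenius rate $\sqrt{rd/T}$ under an $\alpha$-mixing condition whose constants do not depend on $d$. Under geometric mixing their theorem requires $T\gtrsim d^3$.

That mixing condition is restrictive. We show in Section 2 that it fails in high dimensions for the Student copula, even when the transition matrix is zero. The reason is that the overall scale of the process moves slowly. Signs ignore the scale, but the scale still affects how they evolve. This raises the question studied here: does a sign statistic need the chain to mix at all?

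We work with the following model.

- **Elliptical copula Markov chain.** For unknown strictly increasing functions $f=\{f_1,\dots,f_d\}$, the process $Z_t=f(X_t)$ is a stationary Markov chain in $\mathbb R^d$ with
$$
\begin{pmatrix}Z_t\\ Z_{t+1}\end{pmatrix}\overset{\mathsf d}{=}\xi\,\Gamma^{1/2}W,\qquad 
\Gamma=\begin{pmatrix}\Sigma&\Sigma A^{\mathsf T}\\ A\Sigma&\Sigma\end{pmatrix}. \tag{1.1}
$$
Here $\Gamma$ is positive definite with unit diagonal, $W$ is uniform on $\mathbb S^{2d-1}$, and the generator $\xi>0$ is independent of $W$.

The law of $\xi$ is arbitrary. It may depend on $d$ and $T$, and it needs neither moments nor a density.

The answer to the question is no, for every $d\ge2$. Theorem 3.1 gives a Hoeffding inequality for all bounded functions of the directions of $Z_t$ and $Z_{t+1}$. Theorems 3.2 and 3.3 give the spectral-norm rate $\sqrt{d/T}$ for the sign covariances and the rate $\sqrt{rd/T}$ for the HXL estimator. They require a well-conditioned $\Gamma$ and $T\gtrsim d$, and they contain no logarithmic factors.

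The proof removes $\xi$ by using only two rotational symmetries of (1.1), one fixing $Z_t$ and one fixing $Z_{t+1}$. A bounded number of these rotations equilibrates everything except one scalar, the ratio of the length of the state to the length of the innovation. When $\Sigma=I$, the relaxation time of this ratio is at most of order $d/\|A\|_{\mathsf F}^2$, which is unbounded. Its typical influence on the directions is at most of order $\|A\|_{\mathsf F}/\sqrt d$. We show that these two factors cancel, including in the tails.

### 1.1 Other related works

For latent Gaussian processes, Fan, Han and Park (2023) and Düker et al. (2023) estimate sparse transition matrices from transformed observations. Qiu et al. (2015) treat heavy-tailed VARs whose whole path is jointly elliptical. Remark 2.2 explains why these settings exclude the Student chain. Beare (2010), Longla and Peligrad (2012), and Rémillard et al. (2012) establish mixing for particular copulas in fixed dimension.

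The standard Hoeffding inequalities for Markov chains depend on a mixing time or a spectral gap (Paulin, 2015; Fan, Jiang and Sun, 2021; Kachaiev, 2026). Neither quantity is controlled in Model (1.1). We know of no earlier deviation bound for this model that is uniform in the generator, even for fixed $d$.

Several of our tools are borrowed. Variance bounds without a spectral gap go back to Kipnis and Varadhan (1986), and forward-backward martingales to Lyons and Zheng (1988). Deriving concentration by conditioning on an event is Marton's (1996) argument. Obtaining almost invariance from bounded generation follows Shalom (1999). Barthe et al. (2011) prove related entropy inequalities for subgroups acting on spheres. We also use the subgaussianity of Gaussian signs (Barber and Kolar, 2018) and the analysis of the sine transform in Wegkamp and Zhao (2016) and Mitra and Zhang (2014).

### 1.2 Notation

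We write $|v|$ for the Euclidean norm and $\operatorname{dir}(v)=v/|v|$. The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_{\mathsf F}$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. The functions $\operatorname{sign}$ and $\sin$ act entrywise, and $\operatorname{sign}(0)=0$. The Kullback–Leibler divergence is $D_{\mathsf{KL}}$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

### 1.3 Paper organization

Section 2 describes the model and the estimator. Section 3 states the main results, and Section 4 proves a matching lower bound. Section 5 discusses limits and extensions. The remaining proofs are in the supplementary material that follows the references.

## 2 Model description and estimation procedure

### 2.1 Model description

The two halves of the vector in (1.1) have the same law. Hence every pair $(\Gamma,\xi)$ defines a stationary Markov chain. Put
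$$
B=\Sigma^{-1/2}A\Sigma^{1/2},\qquad \rho=\|B\|_2<1,\qquad \Theta_t=\operatorname{dir}(Z_t).
$$
The number $\rho$ is the largest canonical correlation of $\Gamma$. It governs mixing for the Gaussian generator. The next result shows that it does not do so in general.

**Proposition 2.1.** Let $\alpha(n)$ be the strong mixing coefficients of the chain. Let $L_t=\log|\Sigma^{-1/2}Z_t|$ have median $m$. For all $n\ge1$ and $s>0$,
$$
\alpha(n)\ge\frac14\,\mathbb P(|L_0-m|>s)-\frac{Cn}{s\sqrt d}.
$$

A mixing rate that is free of $d$ therefore forces $L_0-m\to0$ in probability as $d\to\infty$. Any fixed number of coordinates of $Z_0$ is then asymptotically Gaussian after rescaling.

For the Student generator with $\nu$ degrees of freedom, $e^{2L_0}/d$ converges in law to $\nu/\chi^2_\nu$. Thus $\alpha(n)$ tends to its largest possible value $1/4$ whenever $n=o(\sqrt d)$. For fixed $d$ and $n$, the same limit results from spreading out the law of $\log\xi$.

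**Remark 2.2.** HXL also require $(Z_1,\dots,Z_T)$ to be elliptical for every $T$. By Schoenberg's (1938) theorem, a nondegenerate process with this property is a Gaussian process multiplied by a single random scale. Its signs are those of the Gaussian process, and it is ergodic only if the scale is constant. The Student chain has a positive transition density and is ergodic. So it lacks this property, contrary to Proposition 2.1 of HXL. We assume ellipticity for consecutive pairs only, and the sign process then need not be that of a Gaussian VAR.

### 2.2 Estimation procedure

We observe $X_1,\dots,X_T$. As in HXL, the coordinates have median zero, so that $S_t=\operatorname{sign}(X_t)=\operatorname{sign}(Z_t)$. Their estimator has two steps.

- **Step 1.** Compute
$$
\widehat M_0=\frac1T\sum_{t=1}^TS_tS_t^{\mathsf T},\qquad 
\widehat M_1=\frac1{T-1}\sum_{t=1}^{T-1}S_tS_{t+1}^{\mathsf T},\qquad 
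\widehat\Sigma_j=\sin\Big(\frac\pi2\widehat M_j\Big).
$$
- **Step 2.** Compute
$$
\widehat A_\lambda=\operatorname*{argmin}_{Q\in\mathbb R^{d\times d}}\Big\{\operatorname{Tr}(Q\widehat\Sigma_0Q^{\mathsf T})-2\operatorname{Tr}(Q\widehat\Sigma_1)+\lambda\|Q\|_*\Big\}.
$$

Write $M_j=\mathbb E\widehat M_j$, $\Sigma_0=\Sigma$ and $\Sigma_1=\Sigma A^{\mathsf T}$. The law of $(\Theta_t,\Theta_{t+1})$ does not depend on $\xi$. The Gaussian arcsine formula therefore gives $\Sigma_j=\sin(\frac\pi2M_j)$.

## 3 Properties of the estimator

The first theorem needs no assumption beyond the model.

**Theorem 3.1.** Assume Model (1.1) with $d\ge2$. Let $g_1,\dots,g_n$ be measurable functions on $\mathbb S^{d-1}\times\mathbb S^{d-1}$ with $|g_t|\le b_t$. For all $s>0$,
$$
\mathbb P\Big(\Big|\sum_{t=1}^n\big\{g_t(\Theta_t,\Theta_{t+1})-\mathbb Eg_t(\Theta_t,\Theta_{t+1})\big\}\Big|\ge s\Big)
\le2\exp\Big(-\frac{c(1-\rho)^2s^2}{\sum_tb_t^2}\Big),
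$$
where $c>0$ is an absolute constant.

Section 5.1 shows that this conclusion fails for $d=1$, for general scale-invariant functions of $(Z_t,Z_{t+1})$, and for three consecutive directions.

For spectral-norm bounds we add one condition on $\Gamma$.

- **Assumption (E).** The eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$.

This amounts to the eigenvalue condition of HXL on $\Sigma$, together with a lower bound on the innovation scatter $\Sigma-A\Sigma A^{\mathsf T}$, which takes the place of their mixing condition. It implies $1-\rho\ge\kappa^{-2}$ and $\|A\|_2\le\kappa$, and it allows $\|A\|_2>1$.

**Theorem 3.2.** Assume Model (1.1), Assumption (E), and $T\ge d\ge2$. There are $c,C>0$, depending only on $\kappa$, such that for all $s\ge1$,
$$
\mathbb P\Big(\max_{j=0,1}\|\widehat M_j-M_j\|_2>Cs\sqrt{d/T}\Big)\le Cs^{-2}e^{-cd}.
$$

**Theorem 3.3.** Assume Model (1.1), Assumption (E), $d\ge2$, and $\operatorname{rank}(A)\le r$. There are $c,C>0$, depending only on $\kappa$, with the following property. If $s\ge1$, $T\ge Cs^2d$ and $\lambda\ge Cs\sqrt{d/T}$, then with probability at least $1-Cs^{-2}e^{-cd}$ the matrix $\widehat\Sigma_0$ is positive definite and
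$$
\|\widehat A_\lambda-A\|_{\mathsf F}\le6\kappa\lambda\sqrt r.
$$

Taking $\lambda\asymp\sqrt{d/T}$ gives the rate $\sqrt{rd/T}$. The rate and the sample size requirement are those that Negahban and Wainwright (2011) obtained for a directly observed Gaussian VAR. Neither the estimator nor its tuning uses the generator.

## 4 Minimax lower bound

HXL proved a lower bound of order $\sqrt{rd/T}$ for the Gaussian generator. Their divergence calculation extends to each fixed Gaussian scale mixture. In particular, knowing that the generator is Student does not improve the rate.

**Theorem 4.1.** Fix the law of a random variable $R>0$, and let $\xi=R\chi_{2d}$ with independent factors. Suppose $1\le r\le d\le T$ and $\kappa\ge2$. Then
$$
\inf_{\widehat A}\ \sup\ \mathbb P\Big(\|\widehat A-A\|_{\mathsf F}^2\ge c\,\frac{rd}T\Big)\ge\frac14,
$$
where the supremum is over Model (1.1) with this generator, Assumption (E), and $\operatorname{rank}(A)\le r$.

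*Proof.* Take $\Sigma=I$, identity transformations, and $\|A\|_2\le1/2$. The law of $Z_t$ does not depend on $A$. Hence the divergence between the path laws $\mathbb P_A$ and $\mathbb P_0$ is $T-1$ times the divergence between the laws of one pair. Multiplication by $R$ cannot increase divergence, so
$$
D_{\mathsf{KL}}(\mathbb P_A\|\mathbb P_0)\le-\frac{T-1}2\log\det(I-AA^{\mathsf T})\le T\|A\|_{\mathsf F}^2.
$$

At least half of the matrices $E\in\{\pm1\}^{d\times r}$ satisfy $\|E\|_2\le C\sqrt d$. A Hamming ball of radius $rd/4$ contains a fraction at most $e^{-rd/8}$ of all sign matrices. We can therefore select at least $\frac12e^{rd/8}$ such matrices with mutual Hamming distances at least $rd/4$.

Put $A_E=\gamma T^{-1/2}(E\mid0)$ for a small absolute constant $\gamma$. These matrices have spectral norm at most $1/2$, squared Frobenius distances at least $\gamma^2rd/T$, and divergence at most $\gamma^2rd$ from $\mathbb P_0$. Fano's inequality gives the claim when $rd\ge32$. When $rd<32$, apply Pinsker's inequality to the two hypotheses $0$ and $A_E$. □

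## 5 Discussions

### 5.1 The scope of Theorem 3.1

*Dimension one.* Take $d=1$, $\xi=1$ and $A=-1/2$. Then $Z_t=\cos\phi_t$, where $\phi_t$ moves by $\pm2\pi/3$ at each step. The fraction of positive observations converges to $1/3$ or $2/3$, although its expectation is $1/2$.

*Ratios of lengths.* Take $\Sigma=I$, $A=0$ and $\xi=1$. Then $|Z_t|^2+|Z_{t+1}|^2=1$ for all $t$. The ratio of the smaller length to the larger is a nondegenerate random variable that is constant in time. This chain is not ergodic, and the theorem cannot cover all bounded scale-invariant functions of a pair.

*Three directions.* Take $\Sigma=I$ and $A=I/2$. Reversibility and rotation invariance give
$$
\mathbb E\langle\Theta_0,\Theta_2\rangle=\mathbb Eh(|Z_1|)^2,\qquad h(|Z_1|)=\mathbb E\big[\langle\Theta_1,\Theta_2\rangle\,\big|\,|Z_1|\big].
$$
The mean of $h$ does not depend on $\xi$. Its variance is positive for the Gaussian generator. If $\log\xi$ is uniform on $[0,L]$, the variance tends to zero as $L\to\infty$, because $|Z_1|$ and $(\Theta_1,\Theta_2)$ become independent in total variation. Hence two generators $\xi'$ and $\xi''$ give different values of $\mathbb E\langle\Theta_0,\Theta_2\rangle$.

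Now let $\xi$ equal $\xi'$ or $K\xi''$ with equal probabilities. As $K\to\infty$, the current state identifies the component with probability tending to one. For fixed $n$, the path law therefore approaches the equal mixture of the two path laws in total variation. So the supremum over generators of the variance of $n^{-1}\sum_{t\le n}\langle\Theta_t,\Theta_{t+2}\rangle$ does not tend to zero.

### 5.2 Unknown medians

Let $\widetilde\Sigma_j$ be computed as in Step 1 after subtracting the sample median from each coordinate. These estimators depend only on the ranks.

**Corollary 5.1.** Assume Model (1.1) with $d,T\ge2$ and arbitrary medians. For $s>0$, with probability at least $1-e^{-s}$,
$$
\max_{j=0,1}\|\widetilde\Sigma_j-\Sigma_j\|_{\max}\le\frac C{1-\rho}\sqrt{\frac{s+\log d}T}.
$$

### 5.3 Additional comments

Our spectral-norm bounds need known medians, and all our results concern chains of order one. For the Gaussian generator, spectral gap methods give $1-\rho$ in place of $(1-\rho)^2$ in Theorem 3.1. We do not know whether that improvement holds for every generator.

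## References

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics*, 46.

Barthe, F., Cordero-Erausquin, D., Ledoux, M., and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*.

Beare, B. K. (2010). Copulas and temporal dependence. *Econometrica*, 78.

Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Annales de l'IHP Probabilités et Statistiques*, 23.

Düker, M.-C., Lund, R., and Pipiras, V. (2023). High-dimensional latent Gaussian count time series: Concentration results for autocovariances and applications. arXiv:2301.00491.

Fan, J., Jiang, B., and Sun, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research*, 22.

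Fan, Y., Han, F., and Park, H. (2023). Estimation and inference in a high-dimensional semiparametric Gaussian copula vector autoregressive model. *Journal of Econometrics*, 237.

Han, F., Xu, S., and Liu, H. Rate-optimal estimation of a high-dimensional semiparametric time series model. Manuscript.

Kachaiev, O. (2026). A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Longla, M. and Peligrad, M. (2012). Some aspects of modeling dependence in copula-based Markov chains. *Journal of Multivariate Analysis*, 111.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158.

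Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Annals of Probability*, 24.

Mitra, R. and Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Annals of Statistics*, 39.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173.

Paige, C. C. and Wei, M. (1994). History and generality of the CS decomposition. *Linear Algebra and its Applications*, 208/209.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20.

Qiu, H., Xu, S., Han, F., Liu, H., and Caffo, B. (2015). Robust estimation of transition matrices in high dimensional heavy-tailed vector autoregressive processes. *Proceedings of ICML*.

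Rémillard, B., Papageorgiou, N., and Soustra, F. (2012). Copula-based semiparametric models for multivariate time series. *Journal of Multivariate Analysis*, 110.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics*, 39.

Shalom, Y. (1999). Bounded generation and Kazhdan's property (T). *Publications Mathématiques de l'IHÉS*, 90.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli*, 22.

Zou, G. and Vershynin, R. (2026). On the subgaussianity of quantized linear maps: An AI-assisted note. arXiv:2605.27563.

---

# Supplementary material

## A1 Proofs of main results

Let $\sigma$ be the uniform law on $\mathbb S^{2d-1}$. Unless stated otherwise, integrals and densities refer to $\sigma$, and $\|\cdot\|$ is the norm of $L^2(\sigma)$. Let $a_1,\dots,a_d$ be the singular values of $B$, and put
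$$
\eta=\|B\|_{\mathsf F},\qquad \varepsilon=\eta/\sqrt d,\qquad N=(1-\rho)^{-1/2}.
$$

### A1.1 Reduction to the sphere

Let $D=(I-BB^{\mathsf T})^{1/2}$, $\widetilde D=(I-B^{\mathsf T}B)^{1/2}$ and $H=D^{-1}B$. For $w=(x,e)\in\mathbb R^d\times\mathbb R^d$ define
$$
y=Bx+De,\qquad \tilde e=\widetilde Dx-B^{\mathsf T}e.
$$
The map $(x,e)\mapsto(y,\tilde e)$ is orthogonal, and $x=B^{\mathsf T}y+\widetilde D\tilde e$.

With $Y_t=\Sigma^{-1/2}Z_t$, Model (1.1) gives
$$
\big(Y_t,\ D^{-1}(Y_{t+1}-BY_t)\big)=\xi_tW_t,
$$
where $W_t\sim\sigma$ is independent of $\xi_t>0$. Thus $W_t$ is a function of $(Y_t,Y_{t+1})$, and $Y_t=\xi_tx(W_t)$, $Y_{t+1}=\xi_ty(W_t)$.

We use three groups of orthogonal maps, in which $O,O'$ range over $\mathrm O(d)$:
$$
\mathcal K_1:(x,e)\mapsto(x,Oe),\qquad 
\mathcal K_2:(y,\tilde e)\mapsto(y,O\tilde e),\qquad 
\mathcal G:(x,e)\mapsto(Ox,O'e).
$$
Averaging over them defines orthogonal projections $\Pi_1,\Pi_2,\Pi$ on $L^2(\sigma)$. Under $\sigma$, the variables
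$$
U=\operatorname{dir}(x),\qquad V=\operatorname{dir}(e),\qquad \tau=|x|/|e|
$$
are independent, and $U,V$ are uniform. The operator $\Pi$ is conditional expectation given $\tau$. We call functions of $\tau$ *radial*.

For a probability density $p$ and a function $\psi\in L^2(\sigma)$, set
$$
\Delta(p)=\sum_{i=1}^2D_{\mathsf{KL}}(p\,\|\,\Pi_ip),\qquad 
\mathcal D(\psi)^2=\sum_{i=1}^2\|\psi-\Pi_i\psi\|^2.
$$
The next lemma converts inequalities on the sphere into bounds for the chain.

**Lemma A1.1.**

(i) Let $\mathcal E$ be an event of positive probability, and let $p_t$ be the density of $W_t$ given $\mathcal E$. Then $\sum_{t=1}^n\Delta(p_t)\le2\log(1/\mathbb P(\mathcal E))$.

(ii) If $F\in L^2(\sigma)$ satisfies $|\int F\psi|\le L\,\mathcal D(\psi)$ for all $\psi\in L^2(\sigma)$, then $\mathbb E(\sum_{t=1}^nF(W_t))^2\le2nL^2$.

*Proof.* Applying an element of $\mathcal K_1$ to $W_t$ preserves the law of $(\xi_t,W_t)$ and leaves $Y_t$ unchanged. The same holds for $\mathcal K_2$ and $Y_{t+1}$. The Markov property in both time directions gives
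$$
\begin{aligned}
\mathbb E[F(W_t)\mid Y_k,\ k\le t]&=\mathbb E[\Pi_1F(W_t)\mid Y_t],\\
\mathbb E[F(W_t)\mid Y_k,\ k>t]&=\mathbb E[\Pi_2F(W_t)\mid Y_{t+1}].
\end{aligned}\tag{A1.1}
$$

For (i), fix $i$ and put $h_t=p_t/\Pi_ip_t$, with $h_t=1$ where the denominator vanishes. Then $\Pi_ih_t=1$, so (A1.1) gives $\mathbb E\prod_th_t(W_t)=1$. By Jensen's inequality,
$$
\sum_tD_{\mathsf{KL}}(p_t\|\Pi_ip_t)=\mathbb E\Big[\log\prod_th_t(W_t)\,\Big|\,\mathcal E\Big]\le\log\frac1{\mathbb P(\mathcal E)}.
$$

For (ii), the functional $(\psi-\Pi_1\psi,\psi-\Pi_2\psi)\mapsto\int F\psi$ is well defined on a subspace of $\ker\Pi_1\oplus\ker\Pi_2$ and has norm at most $L$. The Riesz theorem gives $F=F_1+F_2$ with $\Pi_iF_i=0$ and $\|F_1\|^2+\|F_2\|^2\le L^2$. By (A1.1), $F_1(W_t)$ is a martingale difference sequence and $F_2(W_t)$ is a reversed one. Each is therefore an orthogonal sequence, which gives the claim. □

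Choose orthonormal coordinates $x_i$ and $e_i$ along the right and left singular vectors of $-H$. The singular values of $H$ are $\tan(\arcsin a_i)$. Let $R_\omega$ rotate each plane $(x_i,e_i)$ by the angle $\omega_i$, so that $e_i$ becomes $x_i\sin\omega_i+e_i\cos\omega_i$. Call $\omega$ *admissible* if $|\omega_i|\le\arcsin a_i$ for all $i$, and define
$$
\delta(\psi)=\sup_{\omega\text{ admissible}}\|\psi\circ R_\omega-\psi\|.
$$

**Lemma A1.2.** Let $d\ge2$. Every element of $\mathcal G$, and every $R_\omega$ with $\omega$ admissible, is a product of at most $CN$ elements of $\mathcal K_1\cup\mathcal K_2$.

*Proof.* Let $\mathcal L$ be a subspace of the $x$-space with dimension at most $d/2$. By the singular value decomposition, $\mathcal L$ has an orthonormal basis $u_i$ such that
$$
-Hu_i=(\tan\beta_i)v_i,\qquad 0\le\beta_i\le\arcsin\rho,
$$
with orthonormal $v_i$ in the $e$-space. Choose further vectors $v_i'$ in the $e$-space so that all the $v_i,v_i'$ are orthonormal. The three-dimensional blocks $\operatorname{span}(u_i,v_i,v_i')$ are mutually orthogonal in $\mathbb R^{2d}$.

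Call a map *axial* if it rotates each block about $u_i$, by any angles, and fixes the orthogonal complement of the blocks. Axial maps belong to $\mathcal K_1$. The vectors $w_i=u_i\cos\beta_i+v_i\sin\beta_i$ satisfy $y(w_i)=0$. Hence the map $\iota$ that negates every $w_i$ and fixes their orthogonal complement belongs to $\mathcal K_2$.

If $k$ is axial, then $\iota k\iota$ rotates block $i$ about a line at angle $\gamma_i=\min(2\beta_i,\pi-2\beta_i)$ from the line through $u_i$. It can therefore move $u_i$ by any prescribed angle in $[0,2\gamma_i]$. Two rotations of a block that move $u_i$ by the same angle differ by axial factors on the left and right. So every blockwise rotation that moves each $u_i$ by at most $2\gamma_i$ has the form $k'\iota k\iota k''$.

Let $m=\lceil\pi/(8\arccos\rho)\rceil\le CN$. Then $\beta_i/m\le2\gamma_i$. Consequently, any simultaneous rotation of the planes $(u_i,v_i)$ by angles of size at most $\beta_i$ is a product of $5m$ elements. Splitting the coordinates into three sets of size at most $d/2$ proves the claim for $R_\omega$.

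One such rotation sends every $w_i$ to $u_i$. Conjugating $\iota$ by it gives the map that negates $\mathcal L$ and fixes $\mathcal L^\perp$, using $10m+1$ elements. Every orthogonal involution of the $x$-space is a product of at most three such maps. Lemma A2.3(i) now proves the claim for $\mathcal G$. □

Let $\mathsf d$ be a distance on functions or densities that is invariant under $\mathrm O(2d)$. For $k\in\mathcal K_i$ we have $\mathsf d(p,p\circ k)\le2\,\mathsf d(p,\Pi_ip)$. For every map $g$ in Lemma A1.2, the triangle inequality then gives
$$
\mathsf d(p,p\circ g)\le CN\max_i\mathsf d(p,\Pi_ip).
$$
If $\mathsf d^2$ is convex, averaging over $\mathcal G$ gives the same bound for $\mathsf d(p,\Pi p)$.

We apply this to the $L^2$ distance, the Hellinger distance $\mathsf H(p,q)=\|\sqrt p-\sqrt q\|$, and the quadratic Wasserstein distance $\mathsf W$. We use $\mathsf H^2\le D_{\mathsf{KL}}$, and we apply Lemma A2.2(ii) on each orbit of $\mathcal K_i$. This yields
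$$
\|\psi-\Pi\psi\|+\delta(\Pi\psi)\le CN\,\mathcal D(\psi),\tag{A1.2}
$$
$$
\mathsf H(p,\Pi p)+\delta\big(\sqrt{\Pi p}\big)\le CN\sqrt{\Delta(p)},\tag{A1.3}
$$
$$
\mathsf W(p,\Pi p)\le CN\sqrt{\Delta(p)/d}\qquad(d\ge3).\tag{A1.4}
$$

### A1.2 The slow variable

It remains to control radial functions. The first inequality has a constant that degenerates as $\varepsilon\to0$.

**Lemma A1.3.** If $\psi\in L^2(\sigma)$ is radial and $\int\psi=0$, then $\varepsilon\|\psi\|\le C\delta(\psi)$.

*Proof.* The maps $R_\omega$ form a torus. Write $\psi=\sum_{k\in\mathbb Z^d}\psi_k$, where the terms are orthogonal and $\psi_k\circ R_\omega=e^{\mathrm i\langle k,\omega\rangle}\psi_k$. Average over independent $\omega_i$, uniform on $[-a_i,a_i]$. With $\operatorname{sinc}t=(\sin t)/t$, this gives
$$
\delta(\psi)^2\ge2\sum_k\|\psi_k\|^2\Big(1-\prod_i\operatorname{sinc}(k_ia_i)\Big)
\ge c\sum_{k\ne0}\|\psi_k\|^2\max_{i:k_i\ne0}a_i^2.
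$$
Since $\psi$ is radial, $\|\psi_k\|$ is invariant under permutations of the entries of $k$. For $k\ne0$, the average of the last maximum over permutations is at least $d^{-1}\sum_ia_i^2=\varepsilon^2$. Hence, for every $\omega\in\mathbb R^d$,
$$
\varepsilon\|\psi\circ R_\omega-\psi\|\le2\varepsilon\|\psi-\psi_0\|\le C\delta(\psi).
$$
By Lemma A2.3(ii) and radiality, the same bound holds with any $g\in\mathrm O(2d)$ in place of $R_\omega$. The average of $\psi\circ g$ over $\mathrm O(2d)$ is zero, which proves the lemma. □

The second inequality is of Hardy type. Its weight
$$
\Phi=\varepsilon+\min\{1,\eta|\tau-1|\}
$$
will turn out to bound the influence of $\tau$ on the directions.

**Lemma A1.4.** Let $d\ge2$. Every radial $\psi\in L^2(\sigma)$ satisfies
$$
\int\Phi\psi^2\le C\big(\delta(\psi)\|\psi\|+\varepsilon\|\psi\|^2\big).
$$

*Proof.* Assume $B\ne0$, since otherwise $\Phi=0$. Let $\beta\le1/2$ be a small absolute constant, chosen in Step I. Put $\omega_i=\arcsin(\beta a_i)$, $\zeta=\beta\varepsilon$ and $\ell=\beta\rho$. Then $\ell\le\beta$ and $\ell\le\zeta\sqrt d$. Define
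$$
P=\sum_iU_i^2\sin^2\omega_i,\qquad Q=\sum_iV_i^2\sin^2\omega_i,\qquad \Lambda=\sum_iU_iV_i\sin2\omega_i.
$$
The moments of the uniform law give
$$
\mathbb EP=\mathbb EQ=\zeta^2,\qquad 
\operatorname{Var}P=\operatorname{Var}Q\le\frac{2\ell^2\zeta^2}d\le2\zeta^4,\qquad 
\mathbb E\Lambda^2\le\frac{4\zeta^2}d.\tag{A1.5}
$$
Let $z=|x|^2-|e|^2$ and $z'=z\circ R_\omega$. Direct expansion gives
$$
z-z'=2\big(|x|^2P-|e|^2Q+|x||e|\Lambda\big).\tag{A1.6}
$$
Therefore
$$
h(\tau):=\mathbb E[\operatorname{sign}(z-z')\mid\tau]=\mathbb E_{U,V}\operatorname{sign}(\tau P-Q/\tau+\Lambda).
$$
Replacing $(U,V)$ by $(V,-U)$ shows that $h(1/\tau)=-h(\tau)$. In particular $h(1)=0$.

**Step I.** We prove
$$
h(\tau)\ge c\min\{1,\eta(\tau-1)\}\qquad(\tau\ge1).\tag{A1.7}
$$
Put $\Xi=P-Q+\Lambda$. Comparison with $h(1)$ gives $h(\tau)\ge2\,\mathbb P(-(\tau-1)P<\Xi<0)$.

Let $v=(U_i\sin2\omega_i)_i$, so that $\sqrt P\le|v|\le2\sqrt P$. Write $V=\operatorname{dir}(v)\sin\gamma+V'\cos\gamma$, where $V'\perp v$ is a unit vector and $|\gamma|\le\pi/2$. The angle $\gamma$ is independent of $(U,V')$ and has density proportional to $\cos^{d-2}\gamma$. On $I=[-d^{-1/2},d^{-1/2}]$ this density is at least $c_0\sqrt d$, for an absolute $c_0>0$.

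By (A1.5) and the Paley–Zygmund inequality, $\mathbb P(P\ge\zeta^2/2)\ge1/12$. By Chebyshev's inequality there is an absolute $C_0$ such that the event
$$
P\ge\zeta^2/2,\qquad \gamma\in I,\qquad |P-Q|\le C_0\ell\zeta/\sqrt d
$$
has probability at least $c_0/12$. Call $(U,V')$ *good* if this event occurs for some $\gamma$. Good pairs have probability at least $c_0/12$.

Fix a good pair and regard $Q$ and $\Xi$ as functions of $\gamma$. The function $\sqrt Q$ is $\ell$-Lipschitz. Hence $|\sqrt Q-\sqrt P|\le C\ell/\sqrt d\le C\sqrt P$ throughout $I$. It follows that, on $I$,
$$
|Q-P|\le C_1\beta\sqrt{P/d},\qquad |\partial_\gamma Q|\le C_1\sqrt P,
$$
where $C_1$ does not depend on $\beta$. Choose $\beta$ with $C_1\beta\le0.4$.

The function $\Xi=P-Q+|v|\sin\gamma$ is then $C\sqrt P$-Lipschitz on $I$. Since $\sin(d^{-1/2})\ge0.9\,d^{-1/2}$, it is at most $-\frac12\sqrt{P/d}$ at the left endpoint and positive at the right endpoint. So it lies in $(-(\tau-1)P,0)$ on a set of length at least
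$$
c\min\{(\tau-1)\sqrt P,\ d^{-1/2}\}.
$$
Multiply by the density bound $c_0\sqrt d$ and use $\sqrt{dP}\ge\beta\eta/\sqrt2$. This proves (A1.7).

**Step II.** Let $\theta(z)=z/(|z|+d^{-1/2})$ and
$$
J=\tfrac12\big(\theta(z)+\theta(z')\big)\operatorname{sign}(z-z').
$$
We have $|\theta(z)-\theta(z')|\le2|z-z'|/(|z|+d^{-1/2})$. By (A1.5) and (A1.6),
$$
\mathbb E\big[|z-z'|\,\big|\,\tau\big]\le C\varepsilon(|z|+d^{-1/2}).
$$
Thus $\mathbb E[J\mid\tau]\ge\theta(z)h(\tau)-C\varepsilon$. The product $\theta(z)h(\tau)$ is nonnegative, because $z$ and $\tau-1$ have the same sign.

If $|z|\ge d^{-1/2}$, then $|\theta(z)|\ge1/2$, and we apply (A1.7) to $\tau$ or $1/\tau$. If $|z|<d^{-1/2}$, then $\tau^2=(1+z)/(1-z)$ gives $\eta|\tau-1|\le C\varepsilon$. In both cases
$$
\mathbb E[J\mid\tau]\ge c\,\Phi-C\varepsilon.\tag{A1.8}
$$

The map $(x,e)\mapsto(x,-e)$ preserves $z$ and conjugates $R_\omega$ to its inverse. Hence $(z,z')$ is exchangeable under $\sigma$. The function $J$ is antisymmetric in $(z,z')$ and bounded by one, and $\psi$ is a function of $z$. Therefore
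$$
\int J\psi^2=\frac12\int J\big(\psi^2-(\psi\circ R_\omega)^2\big)\le\delta(\psi)\|\psi\|.
$$
Combining this with (A1.8) proves the lemma. □

The factor $\varepsilon$ cancels when the two lemmas are combined.

**Lemma A1.5.** Let $d\ge2$, and let $m$ be radial with $|m-m_0|\le\Phi$ for some constant $m_0$. Every probability density $p$ satisfies
$$
\Big|\int m\,(p-1)\Big|\le CN\sqrt{\Delta(p)}.
$$

*Proof.* Lemma A1.4 with $\psi=1$ gives $\int\Phi\le C\varepsilon$. After centering $m$, we may therefore assume $\int m=0$ and $|m|\le C\Phi$.

Write $\sqrt{\Pi p}=\mu+\psi$, where $\mu\in[0,1]$ is constant, $\int\psi=0$ and $\|\psi\|\le1$. Lemmas A1.3 and A1.4 give $\varepsilon\|\psi\|\le C\delta(\psi)$ and $\int\Phi\psi^2\le C\delta(\psi)\|\psi\|$. Hence
$$
\begin{aligned}
\Big|\int mp\Big|=\Big|2\mu\int m\psi+\int m\psi^2\Big|
&\le C\Big(\int\Phi\Big)^{1/2}\Big(\int\Phi\psi^2\Big)^{1/2}+C\int\Phi\psi^2\\
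&\le C\sqrt{\varepsilon\|\psi\|\,\delta(\psi)}+C\delta(\psi)\le C\delta(\psi).
\end{aligned}
$$
Now apply (A1.3). □

### A1.3 Proof of Theorem 3.1

*Proof.* **Step I.** We show that, for fixed $b\in\mathbb R^d$ and $\tau>0$,
$$
d_{\mathsf{TV}}\big(\operatorname{dir}(\tau b+V),\ \operatorname{dir}(b+V)\big)\le C\big(\sqrt d\,|b|\,|\tau-1|+|b|\big).\tag{A1.9}
$$
With $C\ge4$, the right side exceeds one unless $|b|\le1/4$ and $\tau|b|\le1/2$. It therefore suffices to consider the shifts $tu$, where $u=\operatorname{dir}(b)$ and $0\le t\le1/2$.

For a unit vector $\theta$, there are a unique $\varrho>0$ and a unique unit vector $v$ with $\varrho\theta=tu+v$. By the area formula, the density of $\operatorname{dir}(tu+V)$ with respect to the uniform law is
$$
q_t(\theta)=\frac{\varrho^{d-1}}{\langle v,\theta\rangle},\qquad 
\langle v,\theta\rangle=\big(1-t^2+t^2\langle u,\theta\rangle^2\big)^{1/2}\ge\frac{\sqrt3}2.
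$$
Moreover $\varrho\ge1/2$ and $\partial_t\varrho=\langle v,u\rangle/\langle v,\theta\rangle$. Hence $|\partial_t\log q_t|\le C(d|\langle v,u\rangle|+1)$. Under $q_t$ the vector $v$ is uniform, so $\partial_tq_t$ has $L^1$ norm at most $C\sqrt d$. Integrating in $t$ proves (A1.9).

**Step II.** Let $F$ be a function of $(\operatorname{dir}x,\operatorname{dir}y)$ with $|F|\le1$. Since $y=|e|D(\tau HU+V)$, it is a function of $U$ and $\operatorname{dir}(\tau HU+V)$. Apply (A1.9) given $U$, with $b=HU$, and use $\mathbb E|HU|\le N\varepsilon$. Together with $|\Pi F|\le1$, this gives
$$
|\Pi F(\tau)-\Pi F(1)|\le CN\Phi.
$$
By (A1.3) and Lemma A1.5, every density $p$ satisfies
$$
\Big|\int F(p-1)\Big|\le2\mathsf H(p,\Pi p)+\Big|\int(\Pi F)(p-1)\Big|\le CN^2\sqrt{\Delta(p)}.\tag{A1.10}
$$

**Step III.** Write $g_t(\Theta_t,\Theta_{t+1})=b_tF_t(W_t)$, with $F_t$ as in Step II. Let $\mathcal E$ be the event that the centered sum is at least $s$, and suppose $\mathbb P(\mathcal E)>0$. Take expectations given $\mathcal E$. Inequality (A1.10), the Cauchy–Schwarz inequality and Lemma A1.1(i) give
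$$
s\le\sum_tb_t\int F_t(p_t-1)\le CN^2\Big(\sum_tb_t^2\Big)^{1/2}\Big(2\log\frac1{\mathbb P(\mathcal E)}\Big)^{1/2}.
$$
Rearranging bounds the upper tail. Replacing $g_t$ by $-g_t$ bounds the lower tail. □

### A1.4 Proof of Theorem 3.2

In this subsection and the next, constants may depend on $\kappa$, so that $N\le C$. For $d<8$, the theorem follows by applying Theorem 3.1 to each entry. We therefore assume $d\ge8$.

**Lemma A1.6.** Let $M$ be a $d\times d$ matrix such that $MM^{\mathsf T}$ has eigenvalues in $[1/\kappa,\kappa]$. For a unit vector $v$, put $\varphi(z)=\mathbb E\langle v,\operatorname{sign}(z+MV)\rangle$. Then $\varphi$ is odd and $C\sqrt d$-Lipschitz on $\mathbb R^d$, and for every $z$,
$$
\mathbb E\exp\Big(c\big\{\langle v,\operatorname{sign}(z+MV)\rangle-\varphi(z)\big\}^2\Big)\le2.
$$

*Proof.* Each coordinate of $MV$ is symmetric and has density at most $C\sqrt d$. This gives the assertions about $\varphi$.

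For the exponential moment, split the rows of $M$ into three sets of size at most $d/2$. (Zou and Vershynin (2026) use a similar splitting.) The contribution of one set depends only on a projection of $\sqrt d\,V$ of dimension $k\le d/2$. As in Diaconis and Freedman (1987), the density of that projection divided by the standard Gaussian density is
$$
\frac{\Gamma(d/2)}{\Gamma((d-k)/2)\,(d/2)^{k/2}}\Big(1-\frac td\Big)_+^{(d-k-2)/2}e^{t/2},
$$
where $t$ is the squared length and $\Gamma(\cdot)$ is the gamma function. The maximum is at $t=k+2$. By Stirling's formula it is at most $C(1-k/d)^{-1/2}\le C$.

Lemma A2.1 now shows that each contribution has bounded subgaussian norm about some constant, and hence about its mean. Add the three contributions. □

*Proof of Theorem 3.2.* Define the matrix-valued functions
$$
F_0=\operatorname{sign}(\Sigma^{1/2}x)\operatorname{sign}(\Sigma^{1/2}x)^{\mathsf T},\qquad 
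F_1=\operatorname{sign}(\Sigma^{1/2}x)\operatorname{sign}(\Sigma^{1/2}y)^{\mathsf T}.
$$
Then $\widehat M_j=n^{-1}\sum_{t=1}^nF_j(W_t)$ with $n=T-j\ge T/2$. Fix unit vectors $u,v$. We have $u^{\mathsf T}F_jv=ab_j$, where
$$
a=\langle u,\operatorname{sign}(\Sigma^{1/2}x)\rangle,\quad 
b_0=\langle v,\operatorname{sign}(\Sigma^{1/2}x)\rangle,\quad 
b_1=\langle v,\operatorname{sign}(\Sigma^{1/2}y)\rangle.
$$
Put $\chi_1=\mathbf 1\{|e|\ge1/2\}$, $\chi_2=\mathbf 1\{|\tilde e|\ge1/2\}$ and $\chi=\chi_1\chi_2$. Each $\chi_i$ is $\mathcal K_i$-invariant.

**Step I: smoothing.** For each $h\in\{a,b_0,b_1\}$ there are an index $i$ and an odd $C\sqrt d$-Lipschitz function $\bar h$ on $\mathbb S^{2d-1}$ such that
$$
\chi_i\,\Pi_i\exp\big(c(h-\bar h)^2\big)\le2.\tag{A1.11}
$$
For $h=b_1$, take $i=1$, apply Lemma A1.6 with $M=\Sigma^{1/2}D$, and set
$$
\bar h=\varphi\big(\Sigma^{1/2}Bx/\max\{|e|,1/2\}\big).
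$$
For $a$ and $b_0$, take $i=2$ and argue in the same way with $x=B^{\mathsf T}y+\widetilde D\tilde e$ and $M=\Sigma^{1/2}\widetilde D$. In both cases $MM^{\mathsf T}$ is a Schur complement of $\Gamma$, so the lemma applies.

Every radial probability density $q$ satisfies
$$
\int\bar h^4q\le C,\qquad \int\chi h^4q\le C.\tag{A1.12}
$$
Indeed, given $\tau$, the function $\bar h$ is odd and $C\sqrt d$-Lipschitz in $(U,V)$. Lemma A2.2(i) gives the first bound. For $b_1$, the second bound follows from the first and (A1.11), because $q$ is $\mathcal K_1$-invariant. For $a$ and $b_0$, it follows from Lemma A1.6 with $z=0$ and $M=\Sigma^{1/2}$, because $U$ is uniform under $q$.

**Step II: the nonradial part.** Let $p$ be a density, $q=\Pi p$ and $\Delta=\Delta(p)$. We prove
$$
\Big|\int\chi ab_j(p-q)\Big|\le C(\sqrt\Delta+\Delta).\tag{A1.13}
$$
Let $\mathcal S=\{p>4q\}$. Outside $\mathcal S$ we have $|p-q|\le3\sqrt q\,|\sqrt p-\sqrt q|$. By (A1.3) and (A1.12), that region contributes at most $C\sqrt\Delta$.

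On $\mathcal S$ we have $|p-q|\le p$, and $\int_{\mathcal S}p\le4\mathsf H(p,q)^2\le C\Delta$. It suffices to bound $\int_{\mathcal S}\chi h^2p$ for each $h$ in Step I. First note that
$$
\int_{\mathcal S}\Pi_ip\le2\int_{\mathcal S}p+2\mathsf H(p,\Pi_ip)^2\le C\Delta.
$$
Apply the entropy inequality $\int gp\le D_{\mathsf{KL}}(p\|\Pi_ip)+\log\int e^g\,\Pi_ip$ with $g=\frac c2\chi_i\mathbf 1_{\mathcal S}(h-\bar h)^2$. By the Cauchy–Schwarz inequality and (A1.11),
$$
\frac c2\int_{\mathcal S}\chi_i(h-\bar h)^2p\le\Delta+\Big(2\int_{\mathcal S}\Pi_ip\Big)^{1/2}\le\Delta+C\sqrt\Delta.
$$
Next take an optimal Wasserstein coupling of $p$ and $q$. By (A1.4) and (A1.12),
$$
\int_{\mathcal S}\bar h^2p\le Cd\,\mathsf W(p,q)^2+2\Big(\int\bar h^4q\Big)^{1/2}\Big(\int_{\mathcal S}p\Big)^{1/2}\le C(\Delta+\sqrt\Delta).
$$
The last two displays prove (A1.13).

**Step III: the radial part.** The matrix $\Pi F_0$ is constant. With the function $\varphi$ used for $b_1$,
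$$
m(\tau):=u^{\mathsf T}(\Pi F_1)v=\mathbb E_U\big[a\,\varphi(\tau\Sigma^{1/2}BU)\big].
$$
We have $\mathbb Ea^2\le C$. The second factor is odd and $C\sqrt d\,\rho\tau$-Lipschitz in $U$. It differs from its value at $\tau=1$ by at most $C\sqrt d\,|\tau-1||BU|$. Therefore
$$
|m(\tau)|\le C\rho\tau,\qquad |m(\tau)-m(1)|\le C\eta|\tau-1|.\tag{A1.14}
$$
Since $\rho\le\min(1,\eta)$, it follows that $|m\mathbf 1\{\tau\le2\}-m(1)|\le C\Phi$.

Put $\Psi_0=0$ and $\Psi_1=\mathbf 1\{\tau>2\}\Pi F_1$. Decompose $F_j=F_j'+F_j''$, where
$$
F_j'=(I-\Pi)(\chi F_j)+\Pi F_j-\Psi_j,\qquad 
F_j''=(I-\Pi)\big((1-\chi)F_j\big)+\Psi_j.
$$
By (A1.13) and Lemma A1.5,
$$
\Big|\int u^{\mathsf T}F_j'v\,(p-1)\Big|\le C\big(\sqrt{\Delta(p)}+\Delta(p)\big).
$$
Condition on the deviation event and use Lemma A1.1(i), as in the proof of Theorem 3.1. For every $L>0$ this gives
$$
\mathbb P\Big(u^{\mathsf T}\sum_{t=1}^n\Big\{F_j'(W_t)-\int F_j'\Big\}v>C(\sqrt{nL}+L)\Big)\le e^{-L}.
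$$
Take $L=6sd$ and a union bound over $u,v$ in a $1/4$-net of size at most $9^d$. Since $n\ge d/2$, we obtain
$$
\mathbb P\Big(\Big\|\sum_{t=1}^n\Big\{F_j'(W_t)-\int F_j'\Big\}\Big\|_2>Cs\sqrt{nd}\Big)\le e^{-sd}\le Cs^{-2}e^{-d/2}.\tag{A1.15}
$$

**Step IV: the remainder.** If $G$ is an entry of $(1-\chi)F_j$, then (A1.2) gives
$$
\Big|\int(G-\Pi G)\psi\Big|\le C\sigma(\chi=0)^{1/2}\,\mathcal D(\psi).
$$
If $B=0$, then $\Psi_1=0$. Otherwise, for an entry $G$ of $\Psi_1$, Lemma A1.3 and (A1.2) give
$$
\Big|\int\Big(G-\int G\Big)\psi\Big|\le\|G\|\,\Big\|\Pi\psi-\int\psi\Big\|\le C\varepsilon^{-1}\|G\|\,\mathcal D(\psi).
$$
By (A1.14), $\|\Psi_1\|_{\mathsf F}^2\le Cd\rho^2\tau^2\mathbf 1\{\tau>2\}$. Also $\rho^2\le d\varepsilon^2$. Apply Lemma A1.1(ii) and sum over the entries:
$$
\mathbb E\Big\|\sum_{t=1}^n\Big\{F_j''(W_t)-\int F_j''\Big\}\Big\|_{\mathsf F}^2
\le Cnd^2\Big(\sigma(\chi=0)+\int_{\tau>2}\tau^2\Big)\le Cne^{-cd}.
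$$
For the last step, both $|e|^2$ and $|\tilde e|^2$ concentrate about $1/2$. Hence the events $\{\chi=0\}$ and $\{\tau>2\}$ have probability at most $Ce^{-cd}$. In addition, $\int\tau^4=d(d+2)/((d-2)(d-4))\le C$.

Chebyshev's inequality at level $s\sqrt{nd}$, together with (A1.15), completes the proof. □

### A1.5 Proof of Theorem 3.3

*Proof.* Work on the event of Theorem 3.2 and put $E_j=\widehat M_j-M_j$. By Taylor's formula,
$$
(\widehat\Sigma_j-\Sigma_j)_{kl}=\frac\pi2\sqrt{1-(\Sigma_j)_{kl}^2}\;(E_j)_{kl}+\mathcal R_{kl},\qquad 
|\mathcal R_{kl}|\le\frac{\pi^2}8(E_j)_{kl}^2.
$$
Write $\sqrt{1-t^2}=1-\sum_{m\ge1}c_mt^{2m}$, where $c_m\ge0$ and $\sum_mc_m=1$. The numbers $(\Sigma_j)_{kl}^{2m}$ are inner products between two families of unit vectors. Entrywise multiplication by them therefore does not increase the spectral norm. The absolute row and column sums of $\mathcal R$ are at most $\frac{\pi^2}8\|E_j\|_2^2$. Hence
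$$
\|\widehat\Sigma_j-\Sigma_j\|_2\le\pi\|E_j\|_2+\frac{\pi^2}8\|E_j\|_2^2\le Cs\sqrt{d/T}.
$$
The conditions on $T$ and $\lambda$ now give $\lambda_{\min}(\widehat\Sigma_0)\ge1/(2\kappa)$ and $2\|\widehat\Sigma_1^{\mathsf T}-A\widehat\Sigma_0\|_2\le\lambda$.

The rest is the standard nuclear-norm argument (Negahban and Wainwright, 2011). Put $G=\widehat A_\lambda-A$. Let $G''$ be obtained by projecting $G$ off the column and row spaces of $A$, and let $G'=G-G''$. Then $\operatorname{rank}(G')\le2r$, $\|G'\|_{\mathsf F}\le\|G\|_{\mathsf F}$, and $\|A+G''\|_*=\|A\|_*+\|G''\|_*$. Comparing the objective at $\widehat A_\lambda$ and at $A$ gives
$$
\frac{\|G\|_{\mathsf F}^2}{2\kappa}\le\lambda\big(\|G\|_*+\|A\|_*-\|A+G\|_*\big)\le2\lambda\|G'\|_*\le2\lambda\sqrt{2r}\,\|G\|_{\mathsf F}.
$$
Thus $\|G\|_{\mathsf F}\le4\sqrt2\,\kappa\lambda\sqrt r$. □

## A2 Proofs of the remaining results

### A2.1 Proof of Proposition 2.1

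*Proof.* We have $L_{t+1}-L_t=\log|y(W_t)|-\log|x(W_t)|$. Both $|x|^2$ and $|y|^2$ have the $\mathrm{Beta}(d/2,d/2)$ law, whose logarithm has variance at most $C/d$. Hence $\mathbb E|L_n-L_0|\le Cn/\sqrt d$. The events $\{L_0\le m\}$ and $\{L_n>m+s\}$ give
$$
\alpha(n)\ge\frac12\,\mathbb P(L_0>m+s)-\frac{Cn}{s\sqrt d}.
$$
Average this with the corresponding bound for the lower tail. □

### A2.2 Proof of Corollary 5.1

*Proof.* Given the past and the length of the innovation, each coordinate of $Z_{t+1}$ has a continuous law, because $d\ge2$. So there are almost surely no ties.

Let $S_{tk}=\operatorname{sign}(Z_{tk})$, and let $\widetilde S_{tk}$ be the sign after centering at the sample median. For fixed $k$, all nonzero differences $\widetilde S_{tk}-S_{tk}$ have the same sign, and $\sum_t\widetilde S_{tk}=0$. Hence
$$
\sum_t|\widetilde S_{tk}-S_{tk}|=\Big|\sum_tS_{tk}\Big|.
$$
Using $\widetilde S_t$ in place of $S_t$ therefore changes each entry of $\widehat M_j$ by at most $2\max_k|\sum_tS_{tk}|/(T-1)$. Apply Theorem 3.1 to these $d$ sums and to the $2d^2$ entries computed from $S_t$. A union bound and the Lipschitz property of the sine finish the proof. □

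### A2.3 Auxiliary lemmas

The first lemma is due to Barber and Kolar (2018, Lemma 4.5). The version with arbitrary mean is Corollary 3 of Zou and Vershynin (2026).

**Lemma A2.1.** Let $G$ be a Gaussian vector with any mean, whose covariance has condition number at most $K$. For every unit vector $v$, the variable $\langle v,\operatorname{sign}G-\mathbb E\operatorname{sign}G\rangle$ has subgaussian norm at most $C\sqrt K$.

The next lemma collects two consequences of the logarithmic Sobolev inequality on the sphere (Ledoux, 2001; Otto and Villani, 2000).

**Lemma A2.2.** Let $d\ge3$.

(i) Under the uniform law on $\mathbb S^{d-1}$ or $\mathbb S^{d-1}\times\mathbb S^{d-1}$, a centered $L$-Lipschitz function has subgaussian norm at most $CL/\sqrt d$.

(ii) If $\nu$ is uniform on a sphere of radius at most one in $\mathbb R^d$, then every probability measure $\mu$ on that sphere satisfies $\mathsf W(\mu,\nu)^2\le2D_{\mathsf{KL}}(\mu\|\nu)/(d-2)$.

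In the last lemma, part (i) follows from the real normal form, since a plane rotation is a product of two reflections. Part (ii) is the CS decomposition (Paige and Wei, 1994).

**Lemma A2.3.**

(i) Every orthogonal matrix is a product of two orthogonal involutions.

(ii) Every element of $\mathrm O(2d)$ equals $g_1R_\omega g_2$ for some $g_1,g_2\in\mathcal G$ and $\omega\in\mathbb R^d$.
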